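# Time Against Size in the Core Method: Lower Bounds for the One-Dimensional Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract**

The first-order core method of Bader, Hitzler and Hölldobler stores an interpretation in $m$ real numbers and uses up to $2^{mn}$ hidden units to apply an acyclic program up to level $n$. As the core sits in a recurrent loop, one may hope to shrink it by spending many passes on one application. We show that for $m=1$ this fails on their three-clause program for even and odd numbers. Consider a core with a fixed piecewise polynomial activation function which signals completion by entering an interval. It needs $\Omega(2^n)$ hidden units, whatever its weights and running time, even to be right on a constant fraction of the interpretations. If instead an external clock stops a core of $k$ units after $t$ passes, then $kt=\Omega(2^n)$, which is optimal within a factor $O(n)$ for bases $b>3$. We also obtain exponential bounds for raised cosine units and, under restrictions on time and weights, for logistic units. For $m\ge2$, in contrast, $O(m^2)$ rectified linear units with exact arithmetic suffice for every acyclic program and every $n$.

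*Key words:* Core Method, First-Order Logic Programs, Recurrent Networks, Lower Bounds, One-Dimensional Dynamics

## 1. Introduction

The core method represents the single-step operator of a logic program by a feed-forward network whose output is fed back to its input. Hölldobler, Kalinke and Störr [6] showed that approximating networks exist for a class of acyclic first-order programs. Bader, Hitzler and Hölldobler [2] constructed them, first for an embedding of interpretations into one real number, and then, to gain precision, for an embedding into $m$ numbers. Both constructions are exponentially large.

These networks apply the program in a single pass. This looks wasteful, because iteration is known to save exponentially many units: a network of three units on the real line produces exponentially many oscillations when it is composed with itself [10]. For the same reason, the usual lower bound technique of counting pieces or oscillations says nothing once a linear number of passes is allowed.

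Here we determine how much iteration can save. For the running example of [2] and $m=1$, it saves at most a constant factor if the network has piecewise polynomial units and has to signal by itself that it has finished. Thus the one-pass construction of [2] is optimal even among networks with unlimited running time. An external clock makes it possible to exchange units for passes, but their product stays exponential. With two or more recurrent units, the number of hidden units can be made independent of the program and of the accuracy. Distributing the embedding therefore adds computational power as well as precision.

The lower bounds are our main contribution. They rest on a quantity which we call the *cost* of a real function. While numbers of pieces multiply under composition, costs only add. Moreover, iterating a function until it enters an interval increases its cost by at most $4$.

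Sections 2 and 3 fix the setting. The lower bounds are proved in Section 4, and the constructions are given in Section 5. Sections 6 and 7 discuss further and related work, and Section 8 concludes.

## 2. Technical Preliminaries

### 2.1. Logic Programs

We use the notation of [2]. The Herbrand base $\mathcal B_{\mathcal L}$ is infinite, and interpretations are its subsets. The operator $T_{\mathcal P}$ maps $I$ to the set of heads of those ground clauses of $\mathcal P$ whose bodies are true in $I$.

An *$m$-dimensional level mapping* will always be a bijection $\mathcal B_{\mathcal L}\to\mathbb N^+\times\{1,\dots,m\}$, giving each atom a level and a dimension. We call $\mathcal P$ *acyclic* if, in every ground clause, the pairs of the body atoms are lexicographically smaller than the pair of the head.

Given $n$, let $\bar{\mathcal P}$ consist of the ground clauses whose heads have level at most $n$, and let $\bar T_{\mathcal P}$ be its operator. For acyclic $\mathcal P$, this is a propositional program on $mn$ atoms. For $r\ge1$, the set $\bar T_{\mathcal P}^{\,r}(I)$ agrees with $T_{\mathcal P}^r(I)$ up to level $n$. For $r\ge mn$, it agrees up to level $n$ with the unique supported model.

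Fix a real base $b\ge3$. The $j$-th coordinate of the *embedding* $\iota(I)\in\mathbb R^m$ is the sum of $b^{-l}$ over the atoms of $I$ with pair $(l,j)$. The range of $\iota$ is $\mathfrak C^m$, where
$$\mathfrak C=\Big\{\sum_{l\ge1}x_lb^{-l}\ \Big|\ x_l\in\{0,1\}\Big\}.$$
The embedded operator is $f_{\mathcal P}=\iota\circ T_{\mathcal P}\circ\iota^{-1}$.

Let $\mu$ be the measure on $\mathfrak C$ under which the digits $x_l$ are independent fair bits. A *cell of level $\ell$* is the convex hull of the points of $\mathfrak C$ with prescribed digits $x_1,\dots,x_\ell$. These are the one-dimensional hyper-squares of [2]. We will often use the following facts:

> A cell of level $\ell$ has measure $2^{-\ell}$ and length at most $b^{-\ell}/2$. Distinct cells of level $\ell$ are at distance at least $b^{-\ell}/2$.

**Example 1** The running example of [2] is
$$\mathcal P_2=\{\,e(0).\quad e(s(X))\leftarrow o(X).\quad o(X)\leftarrow\neg e(X).\,\}$$
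For $m=1$, acyclicity forces the levels $2i+1$ for $e(s^i(0))$ and $2i+2$ for $o(s^i(0))$. We write $f$ for the resulting function $f_{\mathcal P_2}$. If $x$ has digits $x_l$, then $f(x)$ has digits
$$y_1=1,\qquad y_{l+1}=1-x_l\ \text{ for odd }l,\qquad y_{l+1}=x_l\ \text{ for even }l.\qquad\star$$

**Definition 2** *A partial real function $G$ is* $n$-accurate *at $x\in\mathfrak C$ if $G(x)$ is defined and $|G(x)-f(x)|\le b^{-n}$.*

In particular, an output in the correct cell of level $n$ is $n$-accurate. Nothing is required outside $\mathfrak C$.

### 2.2. Artificial Neural Networks

A *core* with $k\ge1$ hidden units and activation function $\sigma$ computes a map
$$g:\mathbb R^m\to\mathbb R^m,\qquad g(x)=a_0+\sum_{i=1}^k a_i\,\sigma(w_i\cdot x+\vartheta_i),$$
with arbitrary $a_i,w_i\in\mathbb R^m$ and $\vartheta_i\in\mathbb R$.

A real function is *piecewise polynomial* if it is a polynomial on each of the open intervals left after removing finitely many *breakpoints*. It need not be continuous. Examples are the step and triangular functions of [2] and the rectified linear unit (ReLU) $z_+=\max(z,0)$.

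We also consider the other units of [2]:

- the *raised cosine*, which is $(1+\cos\pi z)/2$ on $[-1,1]$ and $0$ elsewhere;
- the *logistic* function $1/(1+e^{-z})$;
- *winner-take-all* layers, about which we use only that the core is a Borel function with at most $k$ values.

Constants $c>0$ and those hidden in $O(\cdot)$ may depend on $b$ and $\sigma$.

## 3. The Core Method with Several Passes

If one application of $T_{\mathcal P}$ may take several passes, we have to say when it is finished.

**Definition 3** *Let $g$ be a core. In* clocked *operation with $t$ passes, it computes the iterate $g^t$. In* self-timed *operation with halting set $H$, it computes the partial function*
$$g_H(x)=g^{\tau}(x),\qquad\text{where }\tau=\min\{s\ge1\mid g^s(x)\in H\}.$$

The architecture is still that of [2]: only the $m$ output values are passed on. Self-timed operation places no bound on $\tau$, which may depend on $x$. For $m=1$, the step unit construction of [2] is $n$-accurate everywhere on $\mathfrak C$ with fewer than $2^n$ units. It is the special case $t=1$, and also the special case $H=[0,1]$, $\tau=1$.

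**Example 4** The two-dimensional level mapping of [2] sends $e(s^i(0))$ to $(i+1,1)$ and $o(s^i(0))$ to $(i+1,2)$. It gives
$$f_{\mathcal P_2}(u,v)=\Big(\frac{1+v}{b},\ \frac1{b-1}-u\Big).$$
Hence the program for which we prove exponential bounds in one dimension is affine in two. $\star$

## 4. Lower Bounds for the One-Dimensional Embedding

Throughout this section, $m=1$.

### 4.1. The Underlying Intuition

We first describe the idea informally for a piecewise linear $g$ with $k$ breakpoints. The iterate $g^t$ may have about $k^t$ breakpoints. But its *values* at these points lie on the forward orbits of the breakpoints of $g$, so there are only $O(kt)$ of them. In self-timed operation each of these orbits produces at most one output, and only $O(k)$ values remain.

The function $f$ keeps the order of two points at even digits and reverses it at odd digits. An approximation must therefore bend near about $2^n$ different output values. This suggests $kt=\Omega(2^n)$ and $k=\Omega(2^n)$, respectively.

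Nonlinear units can also bend gradually, and a little in each pass. We therefore replace the set of breakpoint values by a measure.

### 4.2. The Cost of a Function

We proceed as follows: (i) Define a cost which adds up under composition. (ii) Bound the cost of a core. (iii) Show that functions of small cost cannot approximate $f$.

**Define a cost which adds up under composition:** Compact intervals are assumed to have positive length in this section. We write $G_*\nu$ for the image of a measure $\nu$ under $G$, and $\delta_a$ for the unit mass at $a$.

**Definition 5** *Let $G$ be a real Borel function on a Borel subset of $\mathbb R$. A* branch *of $G$ over a compact interval $Y$ is a $C^1$ map $\varphi:Y\to\mathbb R$ with nowhere vanishing derivative and $G(\varphi(y))=y$ for all $y\in Y$. It passes* through *$x$ if $x\in\varphi(Y)$. It is* $\eta$-regular *if*
$$\Big(\frac{\varphi(y)-\varphi(z)}{y-z}\Big)^2\le e^{\eta}\,\varphi'(y)\,\varphi'(z)\qquad\text{for all }y\ne z\text{ in }Y.\tag{1}$$
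*A Borel measure $\nu$ on $\mathbb R$* controls *$G$ if, whenever $\nu(Y)<1$ and $G(x)\in Y$, there is a $\nu(Y)$-regular branch over $Y$ through $x$. We say that $G$ has* cost at most $d$ *if it is controlled by a measure of total mass at most $d$.*

Both sides of (1) multiply under composition. So composing an $\eta$-regular with an $\eta'$-regular branch gives an $(\eta+\eta')$-regular one.

**Lemma 6** *Let $g,g_1,g_2:\mathbb R\to\mathbb R$ have costs at most $d,d_1,d_2$.*

*(i) The function $g_2\circ g_1$ has cost at most $d_1+d_2$.*

*(ii) For every interval $H$, the function $g_H$ has cost at most $d+4$.*

**Proof** (i) Let $\nu_i$ control $g_i$, and put $\nu=\nu_2+(g_2)_*\nu_1$. Suppose that $\nu(Y)<1$ and $g_2(g_1(x))\in Y$. Take a $\nu_2(Y)$-regular branch $\psi$ of $g_2$ over $Y$ through $g_1(x)$. As $\psi(Y)\subseteq g_2^{-1}(Y)$, we have
$$\nu_2(Y)+\nu_1(\psi(Y))\le\nu(Y)<1.$$
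So there is a $\nu_1(\psi(Y))$-regular branch $\varphi$ of $g_1$ over $\psi(Y)$ through $x$, and $\varphi\circ\psi$ is the required branch.

(ii) The *entry time* of $z$ is the least $s\ge0$ with $g^s(z)\in H$. Where it exists, put $\epsilon(z)=g^s(z)$, so that $g_H=\epsilon\circ g$. Let $\nu_g$ control $g$ and put
$$\nu=\epsilon_*\Big(\nu_g+\sum_a\delta_{g(a)}\Big)+\sum_a\delta_a,$$
where $a$ ranges over the finite endpoints of $H$. The total mass is at most $d+4$.

Suppose that $\nu(Y)<1$ and $g_H(x)=g^\tau(x)\in Y$. Then $Y$ meets $H$ and contains none of its endpoints, so $Y\subseteq H$. Starting with $Y_0=Y$, we construct for $0\le j<\tau$ compact intervals $Y_j\subseteq\epsilon^{-1}(Y)$ which contain $g^{\tau-j}(x)$ and all of whose points have entry time $j$.

Given $Y_j$, the definition of $\nu$ shows that $\nu_g(Y_j)<1$ and that $Y_j$ contains no point $g(a)$. Let $\varphi_j$ be a $\nu_g(Y_j)$-regular branch of $g$ over $Y_j$ through $g^{\tau-j-1}(x)$. The interval $Y_{j+1}=\varphi_j(Y_j)$ contains no endpoint of $H$. If $j+1<\tau$, it contains $g^{\tau-j-1}(x)\notin H$. It is then disjoint from $H$ and has the required properties.

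The map $\varphi_{\tau-1}\circ\dots\circ\varphi_0$ is a branch of $g_H$ over $Y$ through $x$. The intervals $Y_0,\dots,Y_{\tau-1}$ are pairwise disjoint, because their entry times differ. Hence
$$\sum_{j<\tau}\nu_g(Y_j)\le\nu_g(\epsilon^{-1}(Y))\le\nu(Y),$$
and the branch is $\nu(Y)$-regular. □

**Bound the cost of a core:** A winner-take-all core has cost at most $k$, since we can put a unit mass on each of its values. The next two lemmas treat piecewise polynomial and raised cosine units.

**Lemma 7** *A piecewise polynomial $g$ with $q$ breakpoints and degrees at most $D$, where $D\ge1$, has cost at most $(q+1)(2D+1)$.*

**Proof** Put a unit mass on the value of $g$ at each breakpoint and on the value of each constant piece. Now let $\Delta$ be an open piece on which $g$ is not constant. Put unit masses on the limits of $g$ at the finite ends of $\Delta$. For each complex zero $\zeta=\xi+i\beta$ of the polynomial $g'|_\Delta$, counted with multiplicity, define
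$$\lambda_\zeta=\begin{cases}\delta_\xi&\text{if }\beta=0,\\ |\beta|^{-1}\cdot(\text{Lebesgue measure on }S_\zeta=[\xi-|\beta|,\xi+|\beta|])&\text{if }\beta\ne0.\end{cases}$$
Add the image under $g$ of the restriction of $\sum_\zeta\lambda_\zeta$ to $\Delta$. Each piece contributes mass at most $2D$, so the resulting measure $\nu$ satisfies the stated bound.

Let $\nu(Y)<1$ and $g(x)\in Y$. Then $x$ lies in a nonconstant piece $\Delta$, and $g'(x)\ne0$. Let $\Delta'$ be the component of $\{s\in\Delta\mid g'(s)\ne0\}$ which contains $x$. It is mapped diffeomorphically onto an open interval whose finite endpoints carry unit masses. Hence $Y\subseteq g(\Delta')$, and we obtain a branch $\varphi$ over $Y$ through $x$.

To verify (1), let $u<v$ lie in $\varphi(Y)$. Then $\sum_\zeta\lambda_\zeta([u,v])\le\nu(Y)<1$. For a $C^2$ function $F$, put
$$A(F)=\frac1{v-u}\int_u^vF(s)\,ds-\frac{F(u)+F(v)}2=-\int_u^vF''(s)\,\frac{(s-u)(v-s)}{2(v-u)}\,ds.\tag{2}$$
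We claim that $F_\zeta(s)=\log|s-\zeta|$ satisfies $A(F_\zeta)\ge-\lambda_\zeta([u,v])/2$. For real $\zeta$ this holds because $F_\zeta$ is concave on $[u,v]$. Otherwise,
$$F_\zeta''(s)=\frac{\beta^2-(s-\xi)^2}{(\beta^2+(s-\xi)^2)^2},$$
which is at most $\beta^{-2}$ on $S_\zeta$ and negative elsewhere. The set $S=S_\zeta\cap[u,v]$ has length $|\beta|\lambda_\zeta([u,v])<|\beta|$. So it is not all of $S_\zeta$, and unless it is empty it contains $u$ or $v$. The kernel in (2) is therefore at most $|S|/2$ on $S$. This gives
$$A(F_\zeta)\ge-\frac{|S|^2}{2\beta^2}=-\frac{\lambda_\zeta([u,v])^2}{2},$$
and the claim follows.

Summing over $\zeta$, we get $A(\log|g'|)\ge-\nu(Y)/2$. By concavity of the logarithm,
$$\log\Big|\frac{g(v)-g(u)}{v-u}\Big|\ \ge\ \frac1{v-u}\int_u^v\log|g'|\ \ge\ \frac{\log|g'(u)g'(v)|-\nu(Y)}2.$$
For the inverse map $\varphi$, this is (1) with $\eta=\nu(Y)$. □

**Lemma 8** *A core with $k$ raised cosine units has cost $O(k^2)$.*

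**Proof** The ends of the supports of the units cut $\mathbb R$ into at most $2k+1$ pieces, and $g$ is constant on the unbounded ones. We show that the proof of Lemma 7 works with mass $O(k)$ for each nonconstant piece.

Rescale such a piece to $\Delta=(-1,1)$. There $g'$ agrees with an entire function $E(z)=\sum_{j=1}^Nc_je^{\omega_jz}$, where $N\le2k$ and the $\omega_j$ are distinct with $|\omega_j|\le\pi$. Let $M(R)=\max_{|z|\le R}|E(z)|$. We first derive a classical growth estimate (cf. [11]). Newton interpolation of $\omega\mapsto e^{\omega z}$ gives
$$E(z)=\sum_{r<N}e_r(z)\,\Big(\prod_{j\le r}\big(\tfrac{d}{dz}-\omega_j\big)E\Big)(0),$$
where $e_r(z)$ is the divided difference at $\omega_1,\dots,\omega_{r+1}$. We have $|e_r(z)|\le|z|^re^{\pi|z|}/r!$, and Cauchy's estimates bound the second factor by $r!\,e^\pi M(1)$. Hence $M(20)\le e^{O(k)}M(1)$.

Choose $|z_0|\le1$ with $|E(z_0)|=M(1)$. Jensen's formula at $z_0$ shows that $E$ has $O(k)$ zeros in $|z|\le4$. Let $p$ be the monic polynomial with these zeros, and put $U=\log|E/p|$. As $|p|\ge1$ on $|z|=20$, the harmonic function $\log M(20)-U$ is nonnegative on $|z|<4$. Its value at $z_0$ is $O(k)$. By Harnack's inequality and the Poisson formula, $|U''|\le K^2$ on $\Delta$ for some $K=O(\sqrt k)$.

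Now use the measures $\lambda_\zeta$ for the zeros of $p$, together with $\lambda=K\cdot(\text{Lebesgue measure on }\Delta)$. We have $\log|g'|=U+\sum_\zeta F_\zeta$. If $\lambda([u,v])<1$, then (2) gives
$$A(U)\ge-K^2(v-u)^2/12\ge-\lambda([u,v])/2.$$
The rest of the proof of Lemma 7 is unchanged. □

**Functions of small cost cannot approximate $f$:** The following version of the real Koebe principle (see [4]) says that a regular branch is nearly affine in the middle of its domain.

**Lemma 9** *Let $0<\theta\le1/12$, and let $Y^-\subset Y\subset Y^+$ be concentric compact intervals of radii $\theta^2R$, $\theta R$ and $R$. Let $\varphi$ be a $\theta$-regular branch over $Y^+$, and put $J=\varphi(Y)$ and $J^-=\varphi(Y^-)$. Then $|J^-|\le4\theta|J|$, and both components of $J\setminus J^-$ have length at least $|J|/3$.*

**Proof** We may assume that the centre is $0$ and that $\varphi'>0$. Put $r=\theta R$ and let $|y|<r$. For $s\in[r,R]$, inequality (1) reads
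$$\frac{\varphi'(s)}{(\varphi(s)-\varphi(y))^2}\ge\frac{e^{-\theta}}{\varphi'(y)(s-y)^2}.$$
Integrating over $s$ gives
$$\frac1{\varphi(r)-\varphi(y)}\ge\frac{e^{-\theta}}{\varphi'(y)}\Big(\frac1{r-y}-\frac1{R-y}\Big).$$
Since $(r-y)/(R-y)\le2\theta$, it follows that $\varphi'(y)$ is at least $1-3\theta$ times the mean slope of $\varphi$ on $[y,r]$. By symmetry, the same holds for $[-r,y]$. Hence $\varphi'\ge(1-3\theta)|J|/|Y|$ on $Y$. Each component of $J\setminus J^-$ thus has length at least $(1-3\theta)(1-\theta)|J|/2\ge(1-4\theta)|J|/2$, which gives both claims. □

The next statement does not depend on any program. When we call $G$ monotone on a cell, we mean that it is defined and strictly monotone on the whole cell.

**Proposition 10** *Let $G$ have cost at most $d$, and let $\ell\ge0$ and $h\ge4$ be integers. All but at most $4(4b)^hd$ cells $Z$ of level $\ell$ have the following property. For every cell $Q$ of level $\ell$, the set of $x\in Q\cap\mathfrak C$ such that*

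*(a) $G(x)$ is within $b^{-\ell}$ of the left endpoint of $Z$, and*

*(b) $G$ is not monotone on the cell of level $\ell+1$ containing $x$*

*has measure at most $2^{4-h}\mu(Q)$.*

**Proof** Let $\nu$ control $G$. Put $\theta=b^{-h}$ and $R=b^{2h-\ell}$, and let $Y_Z^-\subset Y_Z\subset Y_Z^+$ be as in Lemma 9, centred at the left endpoint of $Z$. Condition (a) says that $G(x)\in Y_Z^-$. Call $Z$ *exceptional* if $\nu(Y_Z^+)>\theta$.

An interval of length $2R$ meets at most $2^{2h+2}$ cells of level $\ell$. This is trivial for $\ell<2h+2$, and otherwise it meets at most one cell of level $\ell-2h-2$. Hence $\sum_Z\nu(Y_Z^+)\le2^{2h+2}d$, and at most $4(4b)^hd$ cells are exceptional.

Fix a nonexceptional $Z$ and a cell $Q$, and let $x\in Q\cap\mathfrak C$ satisfy (a) and (b). There is a $\theta$-regular branch over $Y_Z^+$ through $x$. Let $J$ and $J^-$ be the intervals from Lemma 9. Then $x\in J^-$, the function $G$ is strictly monotone on $J$, and $J$ contains all points within $|J|/3$ of $x$. If $|J|\ge b^{-\ell}/2$, then $J$ would contain the cell of level $\ell+1$ of $x$, contradicting (b). So $|J|<b^{-\ell}/2$, and $J\cap\mathfrak C\subseteq Q$.

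Choose the integer $j>\ell$ with $b^{-j}\le|J|/2<b^{1-j}$. Then $J$ contains the cell of level $j$ of $x$, so $\mu(J)\ge2^{-j}$. On the other hand,
$$|J^-|<8b^{1-h-j}\le b^{-(j+h-4)}/2.$$
So $J^-$ meets at most one cell of level $j+h-4$, and therefore
$$\mu(J^-)\le2^{4-h}\mu(J).\tag{3}$$

Now let $x$ vary. If two of the intervals $J$ have a common interior point, then $G$ is strictly monotone on their union and maps each of them onto $Y_Z$. So they coincide, and so do their intervals $J^-$. The distinct intervals $J$ thus form a countable family with disjoint interiors. As $\mu$ has no atoms, their measures add up to at most $\mu(Q)$. Summing (3) completes the proof. □

From now on, $\kappa=5+\log_2b$.

**Theorem 11** *Let $G$ have cost at most $d$, where $d\ge1$. If $G$ is $n$-accurate on a set of $\mu$-measure $\alpha>0$, then $d\ge c\,\alpha^\kappa\,2^n$.*

**Proof** Let $X$ be this set. We show that for every integer $h\ge4$,
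$$\alpha\le17\cdot2^{-h}+128\,(16b)^h\,d\,2^{-n}.\tag{4}$$
Put $\ell=n-2h-4$. If $\ell<0$, the last term exceeds $1$, so assume $\ell\ge0$.

By Example 1, for each cell $Q$ of level $\ell$, the set $f(Q\cap\mathfrak C)$ lies in one cell $Z(Q)$ of level $\ell$. Each $Z$ arises from at most two cells $Q$. Every $x\in X\cap Q$ satisfies condition (a) of Proposition 10 for $Z(Q)$, because $b^{-\ell}/2+b^{-n}\le b^{-\ell}$. We split $X$ into three parts.

First, the cells $Q$ with exceptional $Z(Q)$ have total measure at most $8(4b)^hd\,2^{-\ell}$. This is the last term of (4).

Second, in the other cells, the points of $X$ which satisfy (b) have total measure at most $16\cdot2^{-h}$.

Third, let $Q'$ be a cell of level $\ell+1$ on which $G$ is monotone. Suppose that $x<x'$ in $X\cap Q'$ first differ at one of the $2h$ digits $l=\ell+2,\dots,n-3$. Then $f(x)$ and $f(x')$ first differ at digit $l+1$, so
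$$|f(x)-f(x')|\ge b^{2-n}/2>2b^{-n}.$$
Hence $G$ orders the two points as $f$ does: it keeps their order if $l$ is even and reverses it if $l$ is odd. Since $G$ is monotone on $Q'$, only one parity of $l$ occurs. On $X\cap Q'$, the $h$ digits of that parity therefore determine all $2h$ digits. So $\mu(X\cap Q')\le2^{-h}\mu(Q')$, and (4) follows.

Finally, choose $h$ with $34/\alpha\le2^h<68/\alpha$. Then (4) gives
$$\alpha/2\le128\,(68/\alpha)^{4+\log_2b}\,d\,2^{-n}.\qquad\square$$

### 4.3. Consequences for Cores

**Theorem 12** *Let $g$ be a one-dimensional core with $k$ hidden units and arbitrary real weights, having a fixed piecewise polynomial activation function or a winner-take-all layer. Accuracy refers to the program $\mathcal P_2$ of Example 1.*

*(i) If $H$ is an interval and $g_H$ is $n$-accurate on a set of measure $\alpha$, then $k\ge c\,\alpha^\kappa2^n$.*

*(ii) If $g^t$ is $n$-accurate on a set of measure $\alpha$, then $kt\ge c\,\alpha^\kappa2^n$.*

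*For raised cosine units, both statements hold with $k^2$ in place of $k$.*

**Proof** The core has cost $O(k)$ by Lemma 7 or the remark before it, and cost $O(k^2)$ in the case of Lemma 8. Apply Lemma 6 and Theorem 11. □

The proof of (ii) also allows a different core in each pass, with $kt$ replaced by the total number of hidden units. So it applies to feed-forward networks of any depth whose hidden layers communicate through a single real number.

For logistic units we need bounds on time and weights. In return, the result covers every stopping rule, even one which knows the correct answer.

**Theorem 13** *Let $g$ be a one-dimensional core with $k$ logistic units and $|a_i|,|w_i|\le W$ for $1\le i\le k$, where $W\ge2$. Suppose that for all $x$ in a set of measure $\alpha$, at least one of $g,\dots,g^t$ is $n$-accurate at $x$. Then*
$$k\,t\,\big(n+t\log(kW)\big)^2\ge c\,(\alpha/t)^\kappa\,2^n.$$
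*In particular, if $t$, $\log W$ and $1/\alpha$ are $2^{o(n)}$, then $k\ge2^{n-o(n)}$.*

**Proof** Some $g^s$ with $s\le t$ is $n$-accurate on a set of measure at least $\alpha/t$.

Let $\Lambda$ be a positive integer. Replace $\sigma$ by $0$ below $-\Lambda$, by $1$ above $\Lambda$, and on each unit interval in between by its Taylor polynomial of degree $\Lambda$ at the midpoint. Since $|\sigma(z)|\le1$ for $|\operatorname{Im}z|\le\pi/2$, Cauchy's estimates bound the Taylor error by $\sum_{i>\Lambda}\pi^{-i}$. So the error is at most $e^{-\Lambda}$ on all of $\mathbb R$.

The resulting core $\tilde g$ satisfies $|g-\tilde g|\le kWe^{-\Lambda}$, and it has cost $O(k\Lambda^2)$ by Lemma 7. As $g$ is Lipschitz with constant $kW^2\ge2$, we get
$$|g^s-\tilde g^s|\le kW(kW^2)^te^{-\Lambda}.$$
This is at most $b^{-n}$ for some $\Lambda=O(n+t\log(kW))$. Then $\tilde g^s$ has cost $O(kt\Lambda^2)$ and is $(n-1)$-accurate on a set of measure at least $\alpha/t$. Apply Theorem 11. □

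## 5. Constructions

We now show that the clock in Theorem 12(ii) really can replace units, and that the restriction to $m=1$ is necessary. Both constructions assume exact arithmetic.

**Definition 14** *A* register machine *has finitely many states $0,1,\dots$ and registers $x\in[0,1]^m$. Each state $q$ inspects one register $i(q)$ and has finitely many* rules. *A rule consists of a compact interval $S\subseteq[0,1]$, an affine map and a successor state. If $x_{i(q)}\in S$, the machine applies the map and changes state. The intervals belonging to one state are disjoint.*

**Lemma 15** *For a machine with $N$ rules there is a ReLU core with $4mN$ hidden units which performs each step of the machine in one pass. Here state $q$ with registers $x$ is represented by $z=x+2q(1,\dots,1)$.*

**Proof** Consider a rule of state $q$, and put $i=i(q)$. Choose $u_-<u_+$ just outside the two ends of $S+2q$. On the configurations to which some rule applies, $z_i$ is bounded away from $u_-$ and $u_+$, and it lies between them exactly when our rule applies. These configurations form a bounded set. So for a scalar affine function $F$, for $u\in\{u_-,u_+\}$ and for large $M$, the expression
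$$\big(M(z_i-u)+F(z)\big)_+-\big(M(z_i-u)\big)_+$$
equals $F(z)$ if $z_i>u$, and $0$ otherwise. Four units thus give $F(z)$ when the rule applies and $0$ when another rule does. Do this for each coordinate of the next configuration, and sum over the rules. □

### 5.1. Exchanging Units for Passes

The following network first converts its input into a delay. It then forgets most of the input and displays a list of possible answers, so that the correct one appears when the clock strikes.

**Theorem 16** *Let $m=1$, $b>3$, $n\ge1$ and $0\le j\le n$, and let $\mathcal P$ be acyclic. There are a ReLU core $g$ with $k=O(n+2^j)$ hidden units and a number $t=O(n2^{n-j})$ such that, for all $I$ and all $r\ge1$, the point $g^{rt}(\iota(I))$ lies in the same cell of level $n$ as $\iota(T_{\mathcal P}^r(I))$. For $2^j\ge n$, we have $kt=O(n2^n)$.*

**Proof** *A tape in the gaps of $\mathfrak C$.* The difference set $\mathfrak C-\mathfrak C$ is covered by $3^l$ intervals of length $b^{-l}$ for every $l$, so it has Lebesgue measure zero. Choose $\gamma\in(0,1/(8b))$ outside it. Then choose a power $B=b^L$, with $L\ge1$, such that $2\gamma/B$ is less than the distance between $\mathfrak C$ and $\mathfrak C+\gamma$.

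The register will hold numbers $x+\rho$ with $x\in\mathfrak C$ and $0\le\rho\le2\gamma$. Such a number is below $3/(4b)$ if the first digit of $x$ is $0$, and at least $1/b$ otherwise. So two rules can *pop* this digit, by multiplying with $b$ and subtracting it. This also multiplies $\rho$ by $b$.

If $\rho=\gamma\sum_{i\ge0}a_iB^{-i}$ with $a_i\in[0,1]$, we say that the *tape* holds $a_0,a_1,\dots$. When $a_0$ is a bit, it can be *read* as follows. The register lies in $\mathfrak C+\gamma a_0+[0,2\gamma/B]$. These two sets are disjoint, and each is a finite union of compact intervals. So we can determine $a_0$, subtract $\gamma a_0$, and pop $L$ digits of $x$. The tape then holds $a_1,a_2,\dots$. This takes $L+1$ steps and $O(1)$ rules.

*The lists of answers.* For each word $w\in\{0,1\}^j$ we will choose left endpoints $y_0^w,y_1^w,\dots$ of cells of level $n$. Let $(z_i^w)_{i\ge0}$ be the bounded solution of
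$$z_i^w=y_i^w+\gamma b^{-n}\big(1+B^{-n-1}z_{i+1}^w\big).$$
It is given by a convergent series, and $0\le z_i^w-y_i^w\le2\gamma b^{-n}$. Hence $z_i^w$ lies in the cell of $y_i^w$.

*The machine.* Starting in state $0$, pop $n$ digits $x_1,\dots,x_n$, adding $\gamma x_lB^{-l}b^{l-n}$ after the $l$-th pop. If we started from $\iota(I)$, the tape now holds $0,x_1,\dots,x_n$. If we started from $z_i^w$, it holds $1,x_1,\dots,x_n,z_{i+1}^w$, and the part in $\mathfrak C$ is $0$. In both cases $\rho\le2\gamma$ throughout. Now read the first bit.

(a) If it is $1$, read $n$ more bits, divide by $\gamma$ and go to state $0$. The register holds $z_{i+1}^w$.

(b) If it is $0$, regard $x_1,\dots,x_{n-j}$ as a binary number $v$, least significant bit first, and let $w$ consist of the last $j$ bits. In one *round*, we read $n$ bits, and after each of them we write a bit to tape position $n-1$ by adding $0$ or $\gamma B^{1-n}$. Keeping the position and a borrow in the state, a round decrements the number modulo $2^{n-j}$ and copies $w$. Stop after the round in which the number was $0$, that is, after $v+1$ rounds. Then read the tape once more, keep $w$ in the state, set the register to $z_0^w$ and go to state $0$.

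Add idle states so that, for some $T=O(n)$, each of the following takes exactly $T$ steps: the passage from $z_i^w$ to $z_{i+1}^w$; one round; and the passage from $\iota(I)$ to $z_0^w$ without its rounds. The machine has $O(n+2^j)$ rules.

*The timing.* Started from $\iota(I)$, the machine is in state $0$ with content $z_i^w$ at time $(v+2+i)T$. Put $t=(2^{n-j}+1)T$. At time $rt$, the index is
$$i=r(2^{n-j}+1)-v-2\ge0.$$
This index determines $r$ and $v$, and the triple $(r,v,w)$ determines $\bar T_{\mathcal P}^{\,r}(I)$. So we may set $y_i^w=\iota(\bar T_{\mathcal P}^{\,r}(I))$, and $y_i^w=0$ for the unused indices. Lemma 15 gives the core. □

For $j=0$, a clock thus reduces the number of units needed for $\mathcal P_2$ from $\Theta(2^n)$ to $O(n)$. The price is an exponential number of passes and weights which store exponentially many digits.

### 5.2. The Distributed Embedding

Two real numbers can serve as two stacks and hence simulate a Turing machine [7,8,9]. In our setting, however, all registers are initially filled with infinitely many digits. So we first have to clear them, using a number of rules which does not depend on $n$.

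**Theorem 17** *Let $m\ge2$, $b\ge3$ and $H=[0,1]^m$. For every acyclic $\mathcal P$ and every $n\ge1$ there is a ReLU core $g$ with $O(m^2)$ hidden units such that*
$$g_H(\iota(I))=\iota(\bar T_{\mathcal P}(I))\qquad\text{for all }I.$$
*For a fixed finite program and fixed $m$, the number of passes is polynomial in $n$.*

**Proof** Fix a sufficiently large alphabet $\{0,\dots,K-1\}$, containing a separator $\#$. Pushing the symbol $a$ onto a register is the map $x\mapsto(x+2a)/(2K)$. The images of $[0,1]$ under these maps are disjoint, so $K$ rules can identify and pop the top symbol. A single rule can push any fixed word, or reset a register to a constant. A single rule can also turn a symbol $0$ at a fixed depth $s$ into $a$, by adding $2a(2K)^{-s}$. Digits of a number in $\mathfrak C$ are pushed and popped in the same way, using $x\mapsto(x+a)/b$.

To *transfer* $n$ digits from one register to another, push the word $1^n\#0^n$ onto the target, with its first letter on top. While the top symbol of the target is $1$, pop it, pop a digit from the source, and write this digit at depth $n+1$ of the target. Finally pop $\#$. The $n$ digits now lie on top of the old content of the target. This loop has $O(1)$ rules.

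The machine works in three phases.

(i) Push $\#$ onto register 1, and transfer $n$ digits to it from each other register. Reset register 2 to a stack containing only a bottom marker, move the symbols above $\#$ to it, and pop $\#$. Register 1 now has its original value. Transfer $n$ digits from it to register 2, and reset it to a bottom marker. Register 2 holds the $mn$ relevant truth values in a fixed order.

(ii) Push a description of $m$, $n$ and $\bar{\mathcal P}$, which takes one rule. Use registers 1 and 2 to simulate a fixed Turing machine which evaluates the operator of a given propositional program in polynomial time. Let it leave the $m$ output words on register 1, delimited by separators and in the order needed below.

(iii) Reset registers $2,\dots,m$ to $0$, and push their output digits from register 1. Push $\#$ onto register 2, and move the last word on top of it. Reset register 1 to $0$, and push its output digits from register 2. Pop $\#$ and go to state $0$.

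The machine has $O(m)$ rules and is in state $0$ only at the start and at the end. In the representation of Lemma 15, a configuration lies in $H$ exactly when its state is $0$. This proves the first claim. If $\mathcal P$ is finite, the clauses of $\bar{\mathcal P}$ have bounded length and use $mn$ atoms, so its description has polynomial size. □

The output is again an embedded interpretation in state $0$. Hence the network continues by itself, and from its $mn$-th return to $H$ onwards, it shows the supported model up to level $n$ at every return.

## 6. Further Work

We do not know whether Theorem 12(i) holds for logistic units without restrictions on time and weights. By Lemma 6 and Theorem 11, a polynomial bound on the cost of a logistic core would give an exponential lower bound. For raised cosine units, a gap remains between $2^{n/2}$ and $2^n$. For clocked ReLU cores with $b>3$, the gap is a factor $n$, and our clocked construction does not cover $b=3$.

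Proposition 10 uses that $\mathfrak C$ has cells at every scale. It therefore does not cover injective level mappings which skip arbitrarily long runs of levels. It would be interesting to know whether such mappings avoid the lower bound.

## 7. Related Work

The approximation results of [6] and the constructions of [2] concern one pass and give no lower bounds. The closest lower bound technique known to us is the counting of linear pieces, used by Telgarsky [10] and, for the running time of recurrent networks, by Abadie, Hutter and Bölcskei [1]. For ReLU cores in our problem, it gives only $t\log(2k)=\Omega(n)$, compared with $kt=\Omega(2^n)$ here. It gives nothing for unlimited time.

Moore [8], Koiran, Cosnard and Garzon [7], and Siegelmann and Sontag [9] developed the simulation of stacks by piecewise linear maps. Lemma 15 and Theorem 17 are adaptations of their technique. Zhang, Lu and Zhao [12] approximate continuous functions of $d$ variables in $L^p$ by clocked iteration of a ReLU network of fixed size with $5d+5$ state variables. A difference between dimensions one and two for the simulation of Turing machines was already studied in [7]. Cotler and Rezchikov [3] bound the halting times of machines simulated by structurally stable one-dimensional systems. Our bounds concern the size needed for a finite task, assume no stability, and allow new real weights for every $n$.

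The analytic tools of Section 4 come from one-dimensional dynamics. Inequality (1) is a bound on cross-ratio distortion. The Koebe principle, and the summation of distortion over disjoint intervals which goes back to Denjoy, are presented in [4]. That images of monotone branches end on the orbits of breakpoints underlies Hofbauer's construction [5]. To our knowledge, their combination into an additive cost and the resulting lower bounds are new.

## 8. Conclusion

We have determined how far iteration can shrink the cores of [2]:

(i) In one dimension, self-timed cores for $\mathcal P_2$ with piecewise polynomial units need $\Omega(2^n)$ units, whatever their weights and running time. The step unit construction of [2] attains this order.

(ii) With a clock, the product of units and passes of such cores is $\Omega(2^n)$. For $b>3$, ReLU cores attain this within a factor $O(n)$ at all orders of size from $n$ to $2^n$.

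(iii) Exponential bounds also hold for raised cosine units, and for logistic units when the running time and the logarithm of the weights are subexponential.

(iv) In dimension $m\ge2$, and with exact arithmetic, $O(m^2)$ units suffice for every acyclic program and every accuracy.

## References

[1] V. Abadie, C. Hutter, and H. Bölcskei. Recurrent neural networks approximate continuous functions. arXiv:2606.20325, 2026.

[2] S. Bader, P. Hitzler, and S. Hölldobler. Connectionist model generation: A first-order approach. *Neurocomputing*, 71:2420–2432, 2008.

[3] J. Cotler and S. Rezchikov. Computational dynamical systems. arXiv:2409.12179, 2024.

[4] W. de Melo and S. van Strien. *One-Dimensional Dynamics*. Springer, Berlin, 1993.

[5] F. Hofbauer. On intrinsic ergodicity of piecewise monotonic transformations with positive entropy. *Israel Journal of Mathematics*, 34:213–237, 1979.

[6] S. Hölldobler, Y. Kalinke, and H.-P. Störr. Approximating the semantics of logic programs by recurrent neural networks. *Applied Intelligence*, 11:45–58, 1999.

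[7] P. Koiran, M. Cosnard, and M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 132:113–128, 1994.

[8] C. Moore. Unpredictability and undecidability in dynamical systems. *Physical Review Letters*, 64:2354–2357, 1990.

[9] H.T. Siegelmann and E.D. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences*, 50:132–150, 1995.

[10] M. Telgarsky. Representation benefits of deep feedforward networks. arXiv:1509.08101, 2015.

[11] R. Tijdeman. On the number of zeros of general exponential polynomials. *Indagationes Mathematicae*, 33:1–7, 1971.

[12] S. Zhang, J. Lu, and H. Zhao. On enhancing expressive power via compositions of single fixed-size ReLU network. In *Proceedings of the International Conference on Machine Learning*, 2023.
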